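# Two-sided Inference without Smoothness in Monotone Regression Discontinuity Designs with Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sharp regression discontinuity designs (RDDs) in which a fixed number $k$ of $n$ i.i.d. units is treated, in order of a scalar running variable. The mean potential outcomes are monotone with known bounds, and the errors are sub-Gaussian with a known bound. Neither smoothness nor continuity is assumed. With a fixed cutoff, no honest two-sided confidence interval (CI) can shrink under these conditions. We show that with a quota it can. The parameter is the treatment effect at the realized cutoff, and coverage is unconditional and holds in finite samples. Let $m=\min\{k,n+1-k\}$. A single CI, which covers over all such monotone functions, has worst-case expected length of order $m^{-1/4}+\min\{(C/n)^{1/3},m^{-1/6}\}$ when the regression functions have Lipschitz constant $C$ in the quantile of the running variable. This order is optimal for all $C\in[0,\infty]$ simultaneously. For the average effect across $G$ independent markets with unrelated monotone regression functions, the minimax length has exact order $G^{-1/2}m^{-1/6}$, provided $\log G\le m^{1/9}$. These results concern rates, and our constants are conservative. The argument also yields a placebo-cutoff test that is valid in finite samples.

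## 1 Introduction

An honest CI in a regression discontinuity design usually begins with a bound on a derivative of the regression function (Armstrong and Kolesár, 2018; Imbens and Wager, 2019). The data cannot supply this bound (Low, 1997), and without one, uniformly valid inference is uninformative (Kamat, 2018; Bertanha and Moreira, 2020). Kwon and Kwon (2020) ask how far monotonicity can take its place. They obtain a one-sided CI that covers over all monotone functions and adapts to the Lipschitz constant. With one running variable, however, the allocation rule dictates which side is available, and their two-sided CI still needs the constant. For a fixed cutoff this limitation cannot be removed.

Some of the programs they use as examples did not have a fixed cutoff. Head Start assistance went to the 300 poorest counties (Ludwig and Miller, 2007), and the first Superfund list consisted of the 400 highest-scoring sites (Greenstone and Gallagher, 2008). Admissions, scholarships and grants are often rationed in the same way. The policy sets a *quota*, and the cutoff is an order statistic of the sample.

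We show that under a quota, monotonicity is enough to replace the smoothness bound on both sides. The impossibility argument places a steep rise in the regression function exactly at the cutoff. Under i.i.d. sampling the regression function is fixed before the sample is drawn, and the cutoff then moves across about $\sqrt m$ ranks, where $m=\min\{k,n+1-k\}$. A monotone function can mislead the researcher at only a small share of those ranks. The parameter is the effect at the realized cutoff, and coverage is averaged over the running variables. Throughout, the means and the error tails obey known bounds, as they do for any bounded outcome.

Our main result is a two-sided CI that has no tuning parameter and covers over all such monotone functions, including discontinuous ones. Its worst-case expected length is within a constant factor of the best possible on every Lipschitz class at once. When $k/n$ stays away from 0 and 1, the optimal order at Lipschitz constant $C$ is

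$$
n^{-1/4}\ \text{ if } C\le n^{1/4},\qquad (C/n)^{1/3}\ \text{ if } n^{1/4}\le C\le n^{1/2},\qquad n^{-1/6}\ \text{ if } n^{1/2}\le C\le\infty .
$$

At a given Lipschitz function, declining to specify $C$ therefore changes the length from the familiar $n^{-1/3}$ to $n^{-1/4}$. With a fixed cutoff it would prevent the length from shrinking at all.

Our second result concerns $G$ independent markets, each with its own quota cutoff and its own monotone regression functions. For $\log G\le m^{1/9}$, the minimax length for the average effect has order $G^{-1/2}m^{-1/6}$, with no logarithmic factor. Averaging single-market estimates does not by itself deliver this rate, because their biases need not cancel.

Capacity constraints have been studied by Abdulkadiroğlu, Angrist, Narita and Pathak (2022) and Chen (2021). Under continuity or smoothness conditions, their analyses treat the variation in the cutoff as asymptotically negligible. Here that variation is the source of validity. Ganong and Jäger (2018) introduced a placebo test that assumes the cutoff is drawn from a known distribution, and Eckles, Ignatiadis, Wager and Wu (2020) use measurement error of known distribution in the running variable. We share with both papers the idea that randomness can replace smoothness, but the only randomness we use is i.i.d. sampling. Babii and Kumar (2023) study monotone RDDs with a fixed cutoff under a Hölder condition.

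Several of our tools have earlier counterparts. Choosing a bandwidth from observations outside the estimation window follows Cai, Low and Xia (2013), who adapt to each monotone function at an interior point, where data are available on both sides. Coverage averaged over locations goes back to Wahba (1983); see also Cai, Low and Ma (2014). Prediction at a randomly chosen time is studied by Drucker (2013) and Qiao and Valiant (2019). The forecast in Section 3 is a penalized boundary estimator in the spirit of Woodroofe and Sun (1993) and Dümbgen (2003). Its cube-root rate is known, up to logarithms, in online prediction (Kotłowski, Koolen and Malek, 2016; Baby and Wang, 2019).

Section 2 gives the setting and the two inequalities that a quota provides. Section 3 treats the minimax CI and Section 4 the adaptive CI. Section 5 concludes. All proofs are in Appendix A.

## 2 Setting

There are $G\ge1$ markets with $n$ units each. The standard RDD has $G=1$. A unit has a running variable $x\in\mathbb R$ and potential outcomes $y(t)$ and $y(c)$ under treatment and control. In each market the $k$ units with the smallest running variables are treated, where $k$ is nonrandom. We observe the running variables and the realized outcomes.

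We take $m=\min\{k,n+1-k\}\ge4$ and $\alpha\in(0,1/4]$. The letters $K$ and $\kappa$ denote positive absolute constants that may change between statements.

**Assumption 1.** Markets are independent. In market $g$, the units are i.i.d. draws from a distribution $P_g$ under which $x$ has a continuous distribution function $F_g$. For $q\in\{t,c\}$,

$$
y(q)=f_{q,g}(x)+\varepsilon(q),\qquad f_{q,g}:\mathbb R\to[0,1],\qquad E[e^{s\varepsilon(q)}\mid x]\le e^{s^2/8}\ \text{ for all }s\in\mathbb R .
$$

The error condition holds for any outcome in $[0,1]$, and for centered normal errors with conditional variance at most $1/4$. The distributions $F_g$ are unknown. A discrete score is covered if ties are broken by a lottery.

Let $x_{g,(k)}$ be the $k$th smallest running variable in market $g$. The parameter is

$$
\theta=\frac1G\sum_{g=1}^G\big\{f_{t,g}(x_{g,(k)})-f_{c,g}(x_{g,(k)})\big\}.
$$

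For $G=1$ this is the usual RD parameter, evaluated at the cutoff that was actually used. If the effect $f_t-f_c$ is constant, $\theta$ is that constant.

### 2.1 Function space

For $C\in[0,\infty)$, let $\mathcal F(C)$ be the set of $P=(P_1,\dots,P_G)$ that satisfy Assumption 1 and for which every $f_{q,g}$ is nondecreasing on $\mathbb R$ with

$$
|f_{q,g}(x)-f_{q,g}(x')|\le C\,|F_g(x)-F_g(x')| \quad\text{for all }x,x'. \tag{1}
$$

The class $\mathcal F(\infty)$ omits (1). A CI is *honest* over a class if $P(\theta\in CI)\ge1-\alpha$ for every $P$ in the class. This probability is over both running variables and outcomes. We write $|CI|$ for the length.

The quota, the averaging over running variables and the shape restriction all matter. Part (a) below is the standard impossibility argument.

**Proposition 2.1.** *Let $G=1$. Under $P_0$, let $x$ be uniform on $[0,1]$ and let both potential outcomes be Bernoulli$(1/2)$, independent of $x$. Then $E_{P_0}|CI|\ge1/2-\alpha$ for every $n$ in each of the following cases.*

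*(a) The quota is replaced by a fixed cutoff $x_0\in(0,1)$, and the CI is honest over the members of $\mathcal F(\infty)$ with a constant effect.*

*(b) There is a quota, and the CI has coverage $1-\alpha$ conditionally on the running variables over the members of $\mathcal F(\infty)$ with a constant effect.*

*(c) There is a quota, and the CI is honest over all $P$ satisfying Assumption 1.*

**Remark 1 (Symmetry).** Replacing $(x,y,k)$ by $(-x,1-y,n+1-k)$ preserves monotonicity and $m$. It turns the estimation of $f_c(x_{(k)})$ from ranks above $k$ into the estimation of a nondecreasing function from ranks below the cutoff. We therefore describe each procedure for the treated side, using only ranks below $k$. If either function is nonincreasing, replace $y$ by $1-y$ on that side. The direction of the allocation rule plays no role.

**Remark 2 (Population cutoff).** Let $G=1$, and suppose the effect $f_t-f_c$ satisfies (1) with constant $C'$. By Lemma A.1(a), $\theta$ is within $C'\sqrt m/n$, in root mean square, of the effect at the $k/(n+1)$ population quantile. For fixed $C'$ this is of smaller order than $m^{-1/4}$.

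### 2.2 What the quota provides

Fix a market, an integer $N\ge1$ and a measurable function $\Psi$ of $N$ ordered units, including their potential outcomes. Draw $a+N+b$ units, sort them by $x$, and discard the lowest $a$ and the highest $b$. Let $\psi(a,b)$ be the expectation of $\Psi$ on the remaining block. Passing from $(a,b)$ to $(a+1,b-1)$ slides the block up by one rank. Define

$$
\lambda_i(a,b)=\frac{a!\,b!}{\sqrt{(a-i)!\,(a+i)!\,(b-i)!\,(b+i)!}},\qquad |i|\le\min\{a,b\}.
$$

**Lemma 2.2.** *Suppose the units are i.i.d. and $x$ has a continuous distribution function.*

*(i) If $\Psi\ge0$ and $0\le R\le\min\{a,b\}$, then*

$$
\psi(a,b)\sum_{|i|\le R}\lambda_i(a,b)\le\sum_{|i|\le R}\psi(a+i,b-i).
$$

*Moreover, $\lambda_i(a,b)\ge1/2$ whenever $2i^2\le\min\{a,b\}+1$.*

*(ii) If $|\Psi|\le1$, then for every integer $p\ge1$,*

$$
\Big|\sum_{i=0}^p(-1)^{p-i}\binom pi\psi(a+i,b+p-i)\Big|\le\sqrt{p!}\,\Big(\frac1{a+1}+\frac1{b+1}\Big)^{p/2}.
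$$

Part (i) says that an event that is rare among neighboring ranks is rare at rank $k$. Part (ii) says that the mean of any bounded local statistic is smooth in the rank, with known bounds on its differences of every order. Neither part restricts the regression function.

A first consequence is a placebo test. Let $G=1$. Let $T_j$ be any statistic computed, by the same rule for every $j$, from the running variables and observed outcomes at ranks $j-w+1,\dots,j+w$. Choose an integer $R\ge0$ such that $a=k-2R-w$ and $b=n-k-2R-w$ are at least $R$, and put $\Lambda=\sum_{|i|\le R}\lambda_i(a,b)$.

**Corollary 2.3.** *Under the conditions of Lemma 2.2, suppose $y(t)$ and $y(c)$ have the same conditional distribution given $x$. Then*

$$
P\Big(\frac{\#\{j:|j-k|\le2R,\ T_j\ge T_k\}}{\Lambda}\le\alpha\Big)\le\alpha .
$$

The usual placebo $p$-value thus becomes valid once its denominator is replaced by $\Lambda$. For $n=2800$, $k=300$, $R=40$ and $w=10$, we have $\Lambda\approx35$.

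## 3 Minimax Two-sided CI

Consider one market. Let $y_j$ be the outcome of the unit ranked $j\le k$, and let

$$
A_j(h)=\frac1h\sum_{i=1}^h y_{j-i}.
$$

For $m\ge300^3$, let $w$ be the largest power of two not exceeding $m^{1/3}/300$, and set $p=\lceil m^{1/9}\rceil$ and $D=4p^2w$. We forecast $f_t(x_{(j)})$ from lower ranks by

$$
\hat f_j=\text{the point of }[0,1]\text{ closest to }\max_{h\in\{1,2,4,\dots,w\}}\{A_j(h)-\gamma_h\},\qquad \gamma_h=w^{1/4}h^{-3/4}. \tag{2}
$$

The short windows let the forecast recover quickly after a jump.

The forecast $\hat f_k$ is biased. Its errors at earlier ranks are observed up to noise, however, and by Lemma 2.2(ii) their expectation is very nearly a polynomial in the rank. We extrapolate them to rank $k$. Lemma A.2 shows that there are weights $\nu_1,\dots,\nu_D$ with

$$
\sum_i|\nu_i|\le2,\qquad \max_i|\nu_i|\le\frac2w,\qquad \sum_i\nu_i\,\pi(i)=\pi(0)\ \text{ for all polynomials }\pi\text{ of degree below }p. \tag{3}
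$$

They depend only on $m$ and can be found by linear programming.

> **Procedure 1** *Minimax Two-sided CI.*
>
> 1. If $m<300^3$, report $CI^{\rm mm}=[-1,1]$ and stop.
> 2. In each market, estimate $f_t(x_{(k)})$ by $\tilde f=\hat f_k+\sum_{i=1}^D\nu_i\,(y_{k-i}-\hat f_{k-i})$.
> 3. Estimate $f_c(x_{(k)})$ symmetrically, and let $\hat\theta$ be the average over markets of the differences.
> 4. Report $CI^{\rm mm}=\hat\theta\pm30/\sqrt{\alpha Gw}$.

**Theorem 3.1.** *(i) If $\log G\le m^{1/9}$, then $CI^{\rm mm}$ is honest over $\mathcal F(\infty)$ and*

$$
|CI^{\rm mm}|\le K\alpha^{-1/2}\,G^{-1/2}m^{-1/6}.
$$

*(ii) For every $G\ge1$ and $C\in[0,\infty]$, every CI that is honest over $\mathcal F(C)$ satisfies*

$$
\sup_{P\in\mathcal F(C)}E_P|CI|\ge\kappa\,G^{-1/2}\beta(C),\qquad \beta(C):=\min\{(C/n)^{1/3},\,m^{-1/6}\}.
$$

For fixed $\alpha$, the two bounds match at $C=\infty$. When $m$ is proportional to $n$ and $G/n\to\infty$ within the permitted range, the length is of smaller order than $(nG)^{-1/3}$. That is the usual rate for $nG$ observations with a fixed cutoff and a known Lipschitz constant.

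## 4 Adaptive Two-sided CI

In this section $G=1$. The minimax CI has the same length at every regression function. We now construct a CI that is shorter when the functions rise slowly near the cutoff, and that remains honest over $\mathcal F(\infty)$.

### 4.1 Construction

Set

$$
S=\lfloor\sqrt m/2\rfloor,\qquad M=\lceil144/\alpha\rceil,\qquad z=\sqrt{\tfrac12\log(8/\alpha)} .
$$

Let $\mathcal H$ be the set of $h\in\{1,2,4,\dots\}$ with $(M+3)h\le S$. The statistic

$$
T(h)=A_{k-h}(h)-A_{k-(M+2)h}(h)
$$

measures the rise of $f_t$ over about $Mh$ ranks that precede the estimation window of $A_k(h)$.

> **Procedure 2** *Adaptive Two-sided CI.*
>
> 1. Let $\hat h$ be the largest $h\in\mathcal H$ with $T(h)\le h^{-1/2}$.
> 2. Set $I_t=\big[A_k(\hat h)-z\hat h^{-1/2},\ A_k(\hat h)+(z+2)\hat h^{-1/2}\big]$. If no $h$ qualifies, set $I_t=[0,1]$.
> 3. Construct $I_c$ for $f_c(x_{(k)})$ symmetrically.
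> 4. Report $CI^{\rm ad}=\{v-v':v\in I_t,\ v'\in I_c\}$.

Apart from noise, $I_t$ fails only if a long, nearly flat stretch is followed by a sharp rise just before the cutoff. Lemma A.4 shows that a monotone sequence has this pattern at a share $O(1/M)$ of the ranks near $k$, *counting all bandwidths together*. Lemma 2.2(i) turns that share into a probability. This is why searching over bandwidths costs no logarithmic factor.

The length is governed by the best trade-off between bias and noise over windows of at most $S$ units:

$$
\omega_t=\min_{1\le r\le S}\big\{f_t(x_{(k)})-f_t(x_{(k-r)})+r^{-1/2}\big\},\qquad
\omega_c=\min_{1\le r\le S}\big\{f_c(x_{(k+r)})-f_c(x_{(k)})+r^{-1/2}\big\}.
$$

Write $\mathbf x$ for the vector of running variables.

**Theorem 4.1.** *Let $G=1$. Then $CI^{\rm ad}$ is honest over $\mathcal F(\infty)$, and for every $P\in\mathcal F(\infty)$,*

$$
E_P\big[\,|CI^{\rm ad}|\ \big|\ \mathbf x\big]\le12(1+z)\sqrt{M+3}\;(\omega_t+\omega_c).
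$$

### 4.2 Optimality

The procedure never uses a window longer than a multiple of $\alpha\sqrt m$ units, however flat the regression function is. The resulting floor on the length is unavoidable.

**Theorem 4.2.** *Let $G=1$, and let a CI be honest over $\mathcal F(\infty)$. Let $P\in\mathcal F(\infty)$ have $1/4\le f_t\le3/4$, with $y(t)$ either binary or conditionally normal with variance $1/4$. Then*

$$
E_P|CI|\ge\kappa\min\{1,\ \alpha^{-1/2}m^{-1/4}\}.
$$

This bound holds at each such $P$. It also shows that the factor $\alpha^{-1/2}$ in Theorem 4.1 cannot be replaced by a normal critical value.

Following Cai and Low (2004) and Kwon and Kwon (2020), we compare the adaptive CI with the best honest CI designed for a single Lipschitz constant. Define

$$
\ell(C)=\inf_{CI\text{ honest over }\mathcal F(\infty)}\ \sup_{P\in\mathcal F(C)}E_P|CI|,\qquad
\ell^{\rm ad}(C)=\sup_{P\in\mathcal F(C)}E_P|CI^{\rm ad}| .
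$$

**Corollary 4.3.** *Let $G=1$. For all $C\in[0,\infty]$,*

$$
\kappa\,\{m^{-1/4}+\beta(C)\}\le\ell(C)\le\ell^{\rm ad}(C)\le K\sqrt{\frac{\log(1/\alpha)}{\alpha}}\,\{m^{-1/4}+\beta(C)\}.
$$

*In particular, $\sup_{C\in[0,\infty]}\ell^{\rm ad}(C)/\ell(C)$ is bounded by a constant that depends only on $\alpha$.*

## 5 Conclusion

A fixed cutoff and a fixed quota are usually analyzed as the same design. For honest inference they differ. With i.i.d. units, bounded monotone means and sub-Gaussian errors, a fixed cutoff admits no shrinking two-sided CI. A quota admits one that is rate-optimal on every Lipschitz class. Two questions remain open.

**Constants.** Procedures 1 and 2 establish rates and are not calibrated for applied work. At $\alpha=0.05$, both return $[-1,1]$ for all $m$ below about $10^7$, and they become informative only at much larger values. Theorem 4.2 shows that part of this cost is intrinsic, but we have not determined the best constants. The test in Corollary 2.3 can be used at ordinary sample sizes.

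**Richer designs.** Our adaptation result is for one market, and all our results use one running variable. Adaptation with a growing number of markets, and mechanisms in which several cutoffs are determined jointly, require further arguments.

## References

Abdulkadiroğlu, A., J. Angrist, Y. Narita and P. Pathak (2022). Breaking ties: Regression discontinuity design meets market design. *Econometrica* 90.

Armstrong, T. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Babii, A. and R. Kumar (2023). Isotonic regression discontinuity designs. *Journal of Econometrics* 234.

Baby, D. and Y.-X. Wang (2019). Online forecasting of total-variation-bounded sequences. *NeurIPS*.

Bertanha, M. and M. Moreira (2020). Impossible inference in econometrics: Theory and applications. *Journal of Econometrics* 218.

Cai, T. and M. Low (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32.

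Cai, T., M. Low and Z. Ma (2014). Adaptive confidence bands for nonparametric regression functions. *Journal of the American Statistical Association* 109.

Cai, T., M. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41.

Chen, J. (2021). Nonparametric treatment effect identification in school choice. arXiv:2112.03872.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Ganong, P. and S. Jäger (2018). A permutation test for the regression kink design. *Journal of the American Statistical Association* 113.

Greenstone, M. and J. Gallagher (2008). Does hazardous waste matter? Evidence from the housing market and the Superfund program. *Quarterly Journal of Economics* 123.

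Imbens, G. and S. Wager (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101.

Kamat, V. (2018). On nonparametric inference in the regression discontinuity design. *Econometric Theory* 34.

Kotłowski, W., W. Koolen and A. Malek (2016). Online isotonic regression. *COLT*.

Kwon, K. and S. Kwon (2020). Inference in regression discontinuity designs under monotonicity. arXiv:2011.14216.

Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Ludwig, J. and D. Miller (2007). Does Head Start improve children's life chances? Evidence from a regression discontinuity design. *Quarterly Journal of Economics* 122.

Qiao, M. and G. Valiant (2019). A theory of selective prediction. *COLT*.

Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*.

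Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *Journal of the Royal Statistical Society B* 45.

Woodroofe, M. and J. Sun (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica* 3.

## A Lemmas and Proofs

Within a market, write $u_{(j)}=F(x_{(j)})$. These are uniform order statistics. For *every* rank $j\le n$, let $f_j=f_t(x_{(j)})$ and let $y_j=f_j+\varepsilon_j$ be the treated potential outcome. Given $\mathbf x$, the errors are independent, with mean zero and variance at most $1/4$. For coefficients $d_j$ that depend only on $\mathbf x$, and $s\ge0$,

$$
P\Big(\sum_jd_j\varepsilon_j\ge s\ \Big|\ \mathbf x\Big)\le\exp\Big(-2s^2\Big/\sum_jd_j^2\Big). \tag{4}
$$

### A.1 Lemmas

**Proof of Lemma 2.2.** Given its quantiles $u_1<\dots<u_N$, the block has a distribution that does not depend on $(a,b)$. By taking conditional expectations, we may assume that $\Psi$ depends only on these quantiles. Their density is

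$$
\phi_{a,b}(u)=\frac{(a+N+b)!}{a!\,b!}\,u_1^a(1-u_N)^b .
$$

(i) We have

$$
\lambda_i(a,b)\,\phi_{a,b}=\sqrt{\phi_{a+i,b-i}\,\phi_{a-i,b+i}}\le\tfrac12(\phi_{a+i,b-i}+\phi_{a-i,b+i}).
$$

Multiply by $\Psi$, integrate, and sum over $|i|\le R$. For the last claim, note that for $i\ge0$,

$$
\frac{(a!)^2}{(a-i)!\,(a+i)!}=\prod_{l=1}^i\Big(1-\frac i{a+l}\Big)\ge1-\frac{i^2}{a+1}\ge\frac12,
$$

and likewise for $b$.

(ii) Let $X$ and $Y$ be gamma variables with shapes $a+1$ and $b+1$, and let $E_2,\dots,E_N$ be standard exponential, all independent. The quantiles can be represented as

$$
u_l=\frac{X+E_2+\dots+E_l}{X+E_2+\dots+E_N+Y}.
$$

Write $(s)_i=s(s+1)\cdots(s+i-1)$. Raising the two shapes by $i$ and $l$ multiplies the joint density by $X^iY^l/\{(a+1)_i(b+1)_l\}$. Let $\mathcal L$ be the linear map that sends the monomial $s^it^l$ to this random variable. The sum to be bounded equals $E[\Psi Z]$, where $Z=\mathcal L[(s-t)^p]$.

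Expanding $(s-t)^p=\{(s-1)-(t-1)\}^p$ gives

$$
Z=\sum_{i=0}^p(-1)^{p-i}\binom pi H_i^{a}(X)\,H^{b}_{p-i}(Y),\qquad H_i^a(X)=\sum_{l=0}^i(-1)^{i-l}\binom il\frac{X^l}{(a+1)_l}.
$$

Here $H_i^a=(-1)^i\,i!\,L_i^{(a)}/(a+1)_i$, where $L_i^{(a)}$ is the Laguerre polynomial. These polynomials are orthogonal under the law of $X$, with $E[L_i^{(a)}(X)^2]=(a+1)_i/i!$ (Szegő, 1975, Section 5.1). Hence

$$
EZ^2=\sum_{i=0}^p\binom pi^2\frac{i!\,(p-i)!}{(a+1)_i\,(b+1)_{p-i}}\le p!\,\Big(\frac1{a+1}+\frac1{b+1}\Big)^p .
$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma A.1.** *Let $\bar u=k/(n+1)$, and let $N(\delta)$ be the number of $j\le k$ with $u_{(j)}\ge u_{(k)}-\delta$.*

*(a) $E(u_{(k)}-\bar u)^2\le m/n^2$.*

*(b) $P(N(\delta)>r)\le n\delta/r$ for every integer $r\ge1$.*

*(c) If $P\in\mathcal F(C)$ and $m/2\le j<k$, then $E(f_{j+1}-f_j)\le\beta(C)^3\le m^{-1/2}$.*

*Proof.* Part (a) follows because $u_{(k)}$ has mean $\bar u$ and variance $k(n+1-k)/\{(n+1)^2(n+2)\}$.

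The event in (b) is empty if $r\ge k$. Otherwise it equals $\{u_{(k)}-u_{(k-r)}\le\delta\}$. This spacing has the law of $u_{(r)}$, so Markov's inequality for the number of sample quantiles in $[0,\delta]$ gives the bound.

For (c), condition (1) gives $E(f_{j+1}-f_j)\le C/(n+1)$. Lemma 2.2(ii), with $N=p=1$, $\Psi=2f_t-1$ and $(a,b)=(j-1,n-j-1)$, gives

$$
E(f_{j+1}-f_j)\le\tfrac12\Big(\frac1j+\frac1{n-j}\Big)^{1/2}\le\tfrac12\sqrt{3/m}\le m^{-1/2}. \qquad ∎
$$

**Lemma A.2.** *For integers $p,w\ge1$ and $D=4p^2w$, there are weights satisfying (3).*

*Proof.* The vectors that obey the two norm bounds form a compact convex set. Suppose none of them reproduces $\pi(0)$ for all polynomials of degree below $p$. By separation, there is such a polynomial with $\pi(0)>\sum_i\nu_i\pi(i)$ for every $\nu$ in the set.

Let $B=\max_{[0,D]}|\pi|$. Markov's inequality for polynomials gives $|\pi'|\le2p^2B/D=B/(2w)$ on $[0,D]$. Hence $|\pi|\ge B/2$ at all points of $[0,D]$ within distance $w$ of a maximizer. These include at least $w$ of the integers $1,\dots,D$. Put $\nu_i=(2/w)\operatorname{sign}\pi(i)$ at $w$ of them and $\nu_i=0$ elsewhere. Then $\sum_i\nu_i\pi(i)\ge B\ge\pi(0)$, a contradiction. ∎

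**Lemma A.3.** *Let $m\ge300^3$ and $P\in\mathcal F(\infty)$. For $k-D\le j\le k$, the forecast error $e_j=f_j-\hat f_j$ satisfies $(Ee_j^2)^{1/2}\le4.1/\sqrt w$.*

*Proof.* Since $p\le2m^{1/9}$, we have $D+w\le m/2$, so all ranks involved are at least $m/2$. Sums and maxima over $h$ below run over $\{1,2,4,\dots,w\}$.

Let $\bar\varepsilon_h$ be the average error in $A_j(h)$, and let $Z=\max_h(|\bar\varepsilon_h|-\gamma_h)_+$. By (4) and $h\gamma_h^2=\sqrt{w/h}$,

$$
EZ^2\le\sum_h\int_0^\infty4s\,e^{-2h(\gamma_h^2+s^2)}\,ds=\sum_h\frac{e^{-2\sqrt{w/h}}}h\le\frac1w\sum_{l\ge0}2^le^{-2\cdot2^{l/2}}\le\frac1w .
$$

Let $h^\circ$ be the largest $h$ with $f_j-f_{j-h}\le\gamma_h$. It exists because $\gamma_1\ge1$. By monotonicity, every term in the maximum in (2) is at most $f_j+Z$, and the term at $h^\circ$ is at least $f_j-3\gamma_{h^\circ}-Z$. Therefore $|e_j|\le Z+3\gamma_{h^\circ}$.

If $h^\circ=w$, then $\gamma_{h^\circ}^2=1/w$. Otherwise, with $h=2h^\circ$, we have $\gamma_{h^\circ}^2=2^{3/2}\gamma_h^2\le2^{3/2}\gamma_h(f_j-f_{j-h})$. Lemma A.1(c) and $w^3\le m/300^3$ give

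$$
E\gamma_{h^\circ}^2\le\frac1w+\frac{2^{3/2}}{\sqrt m}\sum_hh\gamma_h\le\frac1w+18\sqrt{\frac wm}\le\frac{1.01}w .
$$

The result follows from Minkowski's inequality. ∎

The next lemma is deterministic. All intervals in it are intervals of integers. For a nondecreasing sequence $(f_j)$, let $\mu$ be the measure with $\mu((i,j])=f_j-f_i$. Define

$$
B(j,h)=(j-h,\ j],\qquad Q(j,h)=(j-(M+2)h,\ j-2h].
$$

For $s>0$, call a pair $(j,h)$ with $|j-k|\le S$ and $h\in\mathcal H$ *$s$-bad* if

$$
\mu(B(j,h))>2h^{-1/2}\qquad\text{and}\qquad\mu(Q(j,h))\le2s\,h^{-1/2}.
$$

**Lemma A.4.** *There are at most $4(s+2)(3S+1)/M$ pairs that are $s$-bad.*

*Proof.* Fix a bad pair $(j_1,h_1)$, write $Q_1=Q(j_1,h_1)$, and fix $h\in\mathcal H$ with $h\le h_1$.

*Step 1: at most $(s+2)h$ bad pairs $(j,h)$ have $\max Q(j,h)\in Q_1$.* For such a pair $j-2h\in Q_1$. So either $B(j,h)\subseteq Q_1$, or $\max Q_1<j\le\max Q_1+2h$. The second case allows $2h$ values of $j$. Each integer belongs to at most $h$ of the sets $B(j,h)$, so the sets in the first case have total mass at most $h\mu(Q_1)\le2s\sqrt h$. Each has mass above $2/\sqrt h$, so there are at most $sh$ of them.

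*Step 2: at most $(s+2)h$ bad pairs $(j,h)$ have $\max Q_1\in Q(j,h)$.* Let $j_2$ be the largest such $j$. The intervals $Q(j,h)$ in question have a common point, so all their right endpoints lie in $Q(j_2,h)$. Apply Step 1 to $(j_2,h)$.

*Step 3.* If two intervals meet, one contains the right endpoint of the other. Summing over powers of two $h\le h_1$, we find at most $4(s+2)h_1$ bad pairs $(j,h)$ with $h\le h_1$ for which $Q(j,h)$ meets $Q_1$.

Now list the bad pairs in decreasing order of $h$. Select a pair whenever its interval $Q$ is disjoint from those already selected. The interval of every bad pair meets that of a selected pair whose bandwidth is at least as large. The selected intervals are disjoint, have lengths $Mh$, and lie in $[k-2S,k+S]$. Their bandwidths therefore sum to at most $(3S+1)/M$, which proves the bound. ∎

### A.2 Proofs of main results

**Proof of Proposition 2.1.** In each case $P_0(0\in CI)\ge1-\alpha$. It suffices to show that $P_0(v\in CI)\ge1-\alpha$ for some $v$ with $|v|=1/2$, because then $P_0(|CI|\ge1/2)\ge1-2\alpha$. All alternatives below have binary outcomes and uniform $x$.

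(a) Let $f_c$ equal 0 up to $x_0$, rise linearly to $1/2$ at $x_0+\delta$, and stay there. Let $f_t=f_c+1/2$. The effect is $1/2$, and the law of the data is within $n\delta$ of its law under $P_0$ in total variation. Let $\delta\to0$.

(b) For rational $v$, let $f_c(x)=\frac12\mathbb 1\{x>v\}$ and $f_t=f_c+1/2$. For almost every $\mathbf x$, conditional coverage holds for all these alternatives at once. Choose $v\in(x_{(k)},x_{(k+1)})$. The conditional law of the observed outcomes is then the same as under $P_0$, and the effect is $1/2$.

(c) Let $f_t=1/2$. Let $f_c$ take independent, equally likely values 0 and 1 on $L$ equal cells of $[0,1]$. With probability at least $1-n^2/L$, no two units share a cell. For such $\mathbf x$, the observed outcomes are distributed as under $P_0$, and $\theta$ is an independent fair draw from $\{-1/2,1/2\}$. Letting $L\to\infty$ gives $\frac12P_0(-\frac12\in CI)+\frac12P_0(\frac12\in CI)\ge1-\alpha$. ∎

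**Proof of Corollary 2.3.** Under the null, the observed data have the law of the sorted sample of $(x,y(c))$. Let $N_j=\#\{i:|i-j|\le2R,\ T_i\ge T_j\}$.

At most $\alpha\Lambda$ indices $j\in[k-R,k+R]$ have $N_j\le\alpha\Lambda$. Indeed, the one among them with the smallest $T_j$ counts all of them in its own $N_j$. The indicator of $\{N_k\le\alpha\Lambda\}$ is a function of a block with $a$ units below it and $b$ above. Lemma 2.2(i) gives $\Lambda\,P(N_k\le\alpha\Lambda)\le\alpha\Lambda$. ∎

**Proof of Theorem 3.1(i).** If $m<300^3$, then $G\le e^7$, and the claim holds for large enough $K$. Suppose $m\ge300^3$. In one market,

$$
\tilde f-f_k=-e_k+\sum_i\nu_ie_{k-i}+\sum_i\nu_i\varepsilon_{k-i}.
$$

By (3), $\sum_i\nu_i^2\le4/w$. Lemma A.3 therefore gives

$$
\{E(\tilde f-f_k)^2\}^{1/2}\le(3\cdot4.1+1)/\sqrt w\le14/\sqrt w. \tag{5}
$$

To bound the mean, put $\rho(i)=Ee_{k-i}$ for $0\le i\le D$. The error $e_j$ is the same function, bounded by one, of the block at ranks $j-w,\dots,j$ for every $j$. Let $\Delta$ denote the forward difference. For $0\le l\le D-p$, apply Lemma 2.2(ii) with $a+1=k-l-p-w\ge m/2$ and $b+1=n+1-k+l\ge m$. This gives

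$$
|\Delta^p\rho(l)|\le\sqrt{p!}\,(2/\sqrt m)^p .
$$

Newton's formula states that

$$
\rho(i)=\sum_{l<p}\binom il\Delta^l\rho(0)+\sum_{l=0}^{i-p}\binom{i-1-l}{p-1}\Delta^p\rho(l).
$$

The first sum is a polynomial in $i$ of degree below $p$, equal to $\rho(0)$ at zero. The coefficients in the second sum add up to $\binom ip\le D^p/p!$. Using (3) and $p!\ge(p/e)^p$,

$$
|E(\tilde f-f_k)|=\Big|\sum_i\nu_i\rho(i)-\rho(0)\Big|\le2\Big(\frac{2\sqrt e\,D}{\sqrt{mp}}\Big)^p=2\Big(\frac{8\sqrt e\,p^{3/2}w}{\sqrt m}\Big)^p\le2e^{-2p}. \tag{6}
$$

The last step uses $8\sqrt e\,2^{3/2}/300<e^{-2}$.

We have $G^{1/2}\le e^{p/2}$ and $m^{1/6}\le p^{3/2}\le e^{3p/2}$. Hence $e^{-2p}\le G^{-1/2}m^{-1/6}\le(300Gw)^{-1/2}$. Bounds (5) and (6) also hold on the control side. Since markets are independent,

$$
\{E(\hat\theta-\theta)^2\}^{1/2}\le\frac{28}{\sqrt{Gw}}+4e^{-2p}\le\frac{30}{\sqrt{Gw}} .
$$

Chebyshev's inequality gives coverage, and $w>m^{1/3}/600$ gives the length. ∎

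**Proof of Theorem 3.1(ii).** We use Theorem 1.2 of Rudelson and Vershynin (2015): if independent real random variables $\xi_g$ have densities bounded by $B$, then $\sum_gd_g\xi_g$ has density at most $\sqrt2B/(\sum_gd_g^2)^{1/2}$.

*The prior.* We may assume $C>0$. Put

$$
\eta=\beta(C)/5,\qquad \delta=1/(n\eta^2),\qquad J=\lceil12\sqrt m\,\eta^2\rceil+1 .
$$

In every market let $x$ be uniform on $[0,1]$, let the outcomes be binary, and let $f_c=1/2$. Independently across markets, draw independent uniform variables $\sigma,\xi_1,\dots,\xi_J$ on $[0,1]$. Set

$$
v(x)=\frac{x-\bar u+6\sqrt m/n}{\delta}+\sigma,\qquad f_t(x)=\tfrac14+\eta\,\varphi(v(x)).
$$

Here $\varphi(v)=v+\xi_j\operatorname{dist}(v,\mathbb Z)$ on $[j-1,j]$ for $1\le j\le J$, while $\varphi=0$ below 0 and $\varphi=J$ above $J$.

The function $\varphi$ is continuous with slope in $[0,2]$. So $f_t$ is nondecreasing with Lipschitz constant at most $2n\eta^3\le C$. Also $\eta J\le12/125+2/5<1/2$, so $1/4\le f_t\le3/4$. The prior is thus supported on $\mathcal F(C)$.

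*Good markets.* In market $g$, let $\xi_g^*$ be the coefficient of the cell $[j-1,j]$ that contains $v(x_{(k)})$, if there is such a cell. Let $\mathcal R$ be generated by the data and all prior draws other than the $\xi_g^*$. The cell is determined by $\mathbf x$ and $\sigma$. Given $\mathcal R$, the $\xi_g^*$ are therefore independent, each with density on $[0,1]$ proportional to its likelihood. Call a market *good* if

1. $|x_{(k)}-\bar u|\le6\sqrt m/n$, so that $v(x_{(k)})\in[0,J]$;
2. $\operatorname{dist}(v(x_{(k)}),\mathbb Z)\ge1/64$;
3. the log-likelihood of $\xi_g^*$ varies by at most 170 over $[0,1]$.

This event belongs to $\mathcal R$. Condition 1 fails with probability at most $1/36$, by Lemma A.1(a). Condition 2 fails with probability $1/32$, because $\sigma$ is uniform.

For condition 3, let $N\le N(\delta)$ be the number of treated units in the cell. Lemma A.1(b) with $r=\lceil32/\eta^2\rceil$ shows that $\eta^2N\le33$ with probability at least $31/32$. The success probabilities of these units lie in $[1/4,3/4]$ and are affine in $\xi_g^*$, with slopes at most $\eta/2$. So when $\eta^2N\le33$, the second derivative of the log-likelihood is bounded in absolute value by $4\eta^2N\le132$. Given $\mathbf x$ and the prior draws, the score at the true $\xi_g^*$ has mean zero and variance at most $\frac43\eta^2N\le44$. It exceeds 38 in absolute value with probability at most $1/32$. Otherwise the first derivative is bounded by 170 throughout $[0,1]$.

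Each market is therefore good with probability at least $7/8$. By Markov's inequality, at least $G/2$ markets are good with probability at least $3/4$.

*Conclusion.* Given $\mathcal R$, the parameter $\theta$ is affine in the $\xi_g^*$. In a good market, the coefficient is at least $\eta/(64G)$ and the density of $\xi_g^*$ is at most $e^{170}$. Adding the independent terms from other markets cannot increase a bound on the density. So if at least $G/2$ markets are good, the conditional density of $\theta$ is at most $K\sqrt G/\eta$. Averaging coverage over the prior gives

$$
\tfrac34\le P(\theta\in CI)\le\tfrac14+\frac{K\sqrt G}{\eta}\,E|CI| ,
$$

which proves the claim. ∎

**Proof of Theorem 4.1.** By symmetry, it suffices to show that $P(f_k\notin I_t)\le\alpha/2$ and to bound the length of $I_t$. If no bandwidth qualifies, then $I_t$ covers, and we set $\hat h=1/2$.

*Coverage.* For $h\in\mathcal H$, the event $\{\hat h=h\}$ depends only on outcomes at ranks below $k-h$. The average $A_k(h)$ uses ranks $k-h,\dots,k-1$. The two are independent given $\mathbf x$. By (4), the probability that a bandwidth is selected and the average error in $A_k(\hat h)$ exceeds $z\hat h^{-1/2}$ in absolute value is at most $2e^{-2z^2}=\alpha/4$.

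The conditional mean of $A_k(h)$ lies in $[f_{k-h},f_k]$. Outside the preceding event, a failure to cover therefore requires some $h\in\mathcal H$ with

$$
\mu(B(k,h))>2h^{-1/2}\qquad\text{and}\qquad T(h)\le h^{-1/2}. \tag{7}
$$

Monotonicity gives $E[T(h)\mid\mathbf x]\ge\mu(Q(k,h))$. By (4) and a union bound, the conditional probability that (7) holds for some $h$ is at most $\Psi_k$, where

$$
\Psi_j=\sum_{h\in\mathcal H}\mathbb 1\{\mu(B(j,h))>2h^{-1/2}\}\,\exp\Big\{-\big(\sqrt h\,\mu(Q(j,h))-1\big)_+^2\Big\}.
$$

Let $\zeta\ge0$ be an auxiliary variable with $P(\zeta\ge v)=e^{-v^2}$, so that $E\zeta=\sqrt\pi/2<1$. The exponential factor above is the probability, over $\zeta$, that $\sqrt h\,\mu(Q(j,h))\le1+\zeta$. Hence $\sum_{|j-k|\le S}\Psi_j$ is the expected number of $s$-bad pairs for $s=(1+\zeta)/2$. By Lemma A.4, for every $\mathbf x$,

$$
\sum_{|j-k|\le S}\Psi_j\le\frac{12(3S+1)}M .
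$$

The variable $\Psi_j$ is the same nonnegative function of the block at ranks $j-S,\dots,j$ for every $j$. Apply Lemma 2.2(i) with $R=S$, $a=k-S-1$ and $b=n-k$. Since $m\ge4$, we have $S\le\min\{a,b\}$ and $2S^2\le m/2\le\min\{a,b\}+1$. Therefore

$$
E\Psi_k\le\frac2{2S+1}\cdot\frac{12(3S+1)}M\le\frac{36}M\le\frac\alpha4 .
$$

This proves coverage.

*Length.* Condition on $\mathbf x$. In all cases $|I_t|\le2(1+z)\hat h^{-1/2}$. Since $8\sqrt2<12$, it is enough to prove

$$
E[\hat h^{-1/2}\mid\mathbf x]\le4\sqrt{2(M+3)}\;\omega_t. \tag{8}
$$

If $(M+3)\omega_t^2>1$, this follows from $\hat h\ge1/2$. Otherwise let $h_*$ be the largest power of two with $(M+3)h_*\le\omega_t^{-2}$. If $r$ attains the minimum defining $\omega_t$, then $\omega_t^{-2}\le r\le S$, so $h_*\in\mathcal H$. For $h\le h_*$,

$$
\sqrt h\,E[T(h)\mid\mathbf x]\le\sqrt h\,(f_k-f_{k-r})\le\sqrt h\,\omega_t\le(M+3)^{-1/2}\le1/24 .
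$$

Suppose $\hat h=2^{-i}h_*$ with $i\ge1$. Then the $i$ bandwidths $h_*,h_*/2,\dots,2^{1-i}h_*$ were all rejected, and over these bandwidths

$$
\sum_h\sqrt h\,\big(T(h)-E[T(h)\mid\mathbf x]\big)>23i/24 .
$$

The windows of $A_{k-h}(h)$ are disjoint across $h$, and so are those of $A_{k-(M+2)h}(h)$. The two families enter with opposite signs. The squared coefficients of the errors in this sum therefore add up to at most $2i$. By (4), the event has probability at most $\exp\{-(23/24)^2i\}\le2^{-i}$. Consequently,

$$
E[\hat h^{-1/2}\mid\mathbf x]\le h_*^{-1/2}\sum_{i\ge0}2^{-i/2}\le4h_*^{-1/2}.
$$

Since $2(M+3)h_*>\omega_t^{-2}$, this gives (8). ∎

**Proof of Theorem 4.2.** Put

$$
r=\lceil1024\,\alpha\sqrt m\rceil,\qquad \delta=\frac r{16n},\qquad \eta=\frac1{16\sqrt r}.
$$

Let $\theta$ be the parameter under $P$, and define

$$
\mathcal A=\{\theta\in CI,\ |CI|<\eta\},\qquad \Omega=\{|u_{(k)}-\bar u|\le4\sqrt m/n,\ N(\delta)\le r\}.
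$$

Lemma A.1 gives $P(\Omega^c)\le1/8$.

For $v\in\mathbb R$, obtain $P_v\in\mathcal F(\infty)$ by replacing $f_t$ with $f_t+\eta\,\mathbb 1\{F(x)>v\}$, keeping $y(t)$ binary or normal as under $P$. Fix $\mathbf x\in\Omega$ with $u_{(k)}-\delta\le v<u_{(k)}$. The parameter under $P_v$ is then $\theta+\eta$, which the CI misses on $\mathcal A$.

At most $r$ observed outcomes change distribution, each by a Kullback–Leibler divergence of at most $16\eta^2/3$. By Pinsker's inequality, the two conditional laws of the data are within $\eta\sqrt{8r/3}\le1/8$ in total variation. Honesty at $P_v$ implies

$$
\alpha\ge E\Big[\mathbb 1_\Omega\,\mathbb 1\{u_{(k)}-\delta\le v<u_{(k)}\}\,\big(P(\mathcal A\mid\mathbf x)-\tfrac18\big)\Big].
$$

Integrating over $v\in[\bar u-4\sqrt m/n-\delta,\ \bar u+4\sqrt m/n]$ gives

$$
\alpha\,(8\sqrt m/n+\delta)\ge\delta\,\big(P(\mathcal A)-\tfrac14\big).
$$

Since $8\alpha\sqrt m/(n\delta)\le1/8$, we obtain $P(\mathcal A)\le\alpha+3/8$. Honesty at $P$ now gives $P(|CI|<\eta)\le2\alpha+3/8\le7/8$. Thus $E_P|CI|\ge\eta/8$, and the claim follows from $r\le1025\max\{1,\alpha\sqrt m\}$. ∎

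**Proof of Corollary 4.3.** Theorem 4.2, applied at $P_0\in\mathcal F(0)$, gives $\ell(C)\ge\kappa m^{-1/4}$. Theorem 3.1(ii) gives $\ell(C)\ge\kappa\beta(C)$. Together they yield the lower bound.

For the upper bound, write $\beta=\beta(C)$ and take $r=\min\{S,\lceil\beta^{-2}\rceil\}$, with $r=S$ if $\beta=0$. Lemma A.1(c) and $S\ge\sqrt m/4$ give, for $P\in\mathcal F(C)$,

$$
E\omega_t\le r\beta^3+r^{-1/2}\le3\beta+2m^{-1/4}.
$$

The same bound holds for $\omega_c$. Theorem 4.1 completes the proof. ∎
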